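\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\RR{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bp{\mathbf{p}}
\def\bw{\mathbf{w}}
\def\bv{\mathbf{v}}
\def\be{\mathbf{e}}
\def\bP{\mathbf{P}}
\def\cT{\mathcal{T}}
\def\cY{\mathcal{Y}}
\def\cG{\mathcal{G}}
\newcommand{\gO}{\Omega}
\newcommand{\gb}{\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Boole's probability bounding problem, nearly faithful aggregations, and the optimal size of linear programming bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given the probabilities of $n$ events and of their pairwise intersections, the best possible bounds on the probability of the union are the optima of Hailperin's exponentially large linear program. Many smaller programs have been derived from it by aggregation. We determine how large such a program has to be. Call it $\eps$-sharp if, for every feasible input, its bounds are valid and are attained by events whose data differ from the input by a relative $\ell_1$ error of at most $\eps$. We prove that the smallest $\eps$-sharp linear program has size $n^{\Theta(\eps^{-2}\log n)}$, for all $n^{-c}\le\eps\le c$, where $c>0$ is a constant. This size is achieved by continuing the hierarchy of aggregations of Boros and Lee. Below it every linear program fails almost completely: on some feasible input its upper bound is at least $1$ although the union has probability at most $0.01$, and on another its lower bound is at most $0.01$ although the union has probability at least $0.99$, even after an $\eps$ perturbation of the data. No complexity assumption is used.
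\end{abstract}

\section{Introduction}\label{intro}

This paper is about the trade-off between size and accuracy in linear programming bounds for a problem of Boole \cite{Boole}. The probabilities of $n$ events and of their pairwise intersections are given, and one asks for the range of possible values of the probability of their union. The two ends of this range are the optima of Hailperin's linear program \cite{Hailperin}, which has one variable for each of the $2^n$ atoms. Kaski, Mannila, and Mohapatra \cite{KMM} recently proved that both optima are NP-hard to compute even for feasible data, when the family of prescribed pairs is part of the input. In practice one uses weaker bounds that come from smaller linear programs; see \cite{BSTV} for an overview.

Most of these programs are \emph{aggregations}, in which sums of atom probabilities serve as variables. Boros and Lee \cite{BL} arranged three of them in a hierarchy: the binomial moment problem \cite{Prekopa}, the model of Pr\'ekopa and Gao \cite{PG} (tightened in \cite{QAD}), and the model of Yang, Alajaji, and Takahara \cite{YAT}. They call an aggregation \emph{faithful} if each of its feasible solutions comes from a system of events. They made the third model faithful by adding exponentially many inequalities, and showed by experiments that a polynomial subfamily already improves the bounds. Two questions remain. What accuracy can be guaranteed by going further up the hierarchy? And could a different linear program of similar size do better?

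We answer both questions. Accuracy is measured by the backward error: a model is \emph{$\eps$-sharp} if its bounds are valid for the given data, and are attained by events whose data are within relative $\ell_1$ distance $\eps$ of the given ones. Our main result is that the least size of an $\eps$-sharp linear program is
\[
n^{\Theta(\eps^{-2}\log n)}\qquad\text{for } n^{-c}\le\eps\le c,
\]
and that the hierarchy attains it.

In Section \ref{hierarchy} we define level $r$ of the hierarchy, which has size $n^{r+O(1)}$, and prove that it is $3\sqrt{(\ln n)/r}$-sharp (Theorem \ref{t-upper}). The events we construct have exactly the prescribed individual probabilities; only the pairwise probabilities move. A similar statement holds when intersections of more than two events are prescribed. For inputs in which each event can occur alone often enough, we also get a polynomial time approximation scheme for Hailperin's bounds, with no change in the data.

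In Sections \ref{signed} and \ref{size} we prove the matching lower bound for all linear programs in which the input appears on the right hand side, whether they are aggregations or not (Theorem \ref{t-lower}). If the constant in the exponent is small, then the additive error of such a program is arbitrarily close to $1$ on some feasible input, for minimization as well as for maximization. In particular, if the data may not be perturbed, then any nontrivial additive guarantee requires size $\exp(n^{\Omega(1)})$. This is the reason for using the backward error.

Let us describe the closest earlier work and the tools we borrow. Exact formulations of the correlation polytope have exponential size \cite{FMPTW}, and there are strong lower bounds for linear programs that approximate the maximum clique \cite{BFPS,BM}. These results show that a small relaxation contains infeasible data, whereas we need a wrong bound on feasible data, and one that stays wrong after a perturbation. The quantity $n^{O(\eps^{-2}\log n)}$ is familiar as a running time for additive approximation of dense subgraphs \cite{Barman} and free games \cite{BH}. For those problems, conditional hardness and lower bounds for particular hierarchies are proved in \cite{BKRW,MR}.

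Our rounding combines the conditioning method of \cite{BRS,RT,BH} with dependent rounding \cite{Srinivasan}. It is the aggregation by cardinality that makes its error relative, and lets it keep the probability of the union. Our lower bound uses pseudo-calibration \cite{BHKKMP} and the decomposition into blockwise dense families of \cite{GLMWZ,KMR}. Brown-Cohen and Raghavendra \cite{BCR} combined these two tools for random constraint satisfaction problems. To get the factor $\eps^{-2}$ we replace the usual planted distribution by one that is insensitive to any single vertex, an idea related to the node-private estimators of \cite{BCSZ}.

\section{Notation and terminology}\label{notation}

Let $V=[n]$, let $\gO$ be the family of nonempty subsets of $V$, and let $\gO^k$ consist of those of size $k$. The unit vector of $S\in\gO$ is $\be_S$. For any $\bx\in\RR^\gO$, possibly with negative components, put
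\[
u(\bx)=\sum_{S\in\gO}x_S,\qquad p_Q(\bx)=\sum_{S\supseteq Q}x_S,\qquad
\bp(\bx)=\big(p_Q(\bx)\mid Q\in\gO^1\cup\gO^2\big).
\]
We abbreviate $p_{\{i\}}$ and $p_{\{i,j\}}$ to $p_i$ and $p_{ij}$, and $\sum_{ij}$ runs over unordered pairs.

We call $\bx$ an \emph{event system} if $\bx\ge0$ and $u(\bx)\le1$. Then $x_S$ is the probability that exactly the events $A_i$, $i\in S$, occur, and $u(\bx)=\P(A_1\cup\dots\cup A_n)$. An input $\bp$ is \emph{feasible} if $\bp=\bp(\bx)$ for some event system, which is then a \emph{realization} of $\bp$. Hailperin's bounds $LB(H)$ and $UB(H)$ are the minimum and the maximum of $u(\bx)$ over the realizations. We write
\[
B_1=\sum_i p_i,\qquad B_2=\sum_{ij}p_{ij},\qquad d_i=\sum_{j\ne i}p_{ij}.
\]
A vector $\tilde\bp$ is \emph{$\eps$-close} to $\bp$ if
\begin{equation}\label{e-close}
\sum_i|\tilde p_i-p_i|\le\eps B_1\qquad\text{and}\qquad\sum_{ij}|\tilde p_{ij}-p_{ij}|\le\eps B_2 .
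\end{equation}
Let $LB(H_\eps)$ and $UB(H_\eps)$ be the minimum and the maximum of $u(\bx)$ over the event systems for which $\bp(\bx)$ is $\eps$-close to $\bp$.

A \emph{linear model} $M$ of \emph{size} $N$ consists of a polyhedron $\bP$, defined by $N$ inequalities and any number of equations in any number of variables, and of an affine map $\bw\mapsto(u(\bw),\bp(\bw))$. Neither depends on the input. We require that for each event system $\bx$ some $\bw\in\bP$ is mapped to $(u(\bx),\bp(\bx))$. For an input $\bp$ we denote by $LB(M)$ and $UB(M)$ the values, possibly infinite, of
\[
\min/\max\ \{u(\bw)\mid \bw\in\bP,\ \bp(\bw)=\bp\}.
\]
The model is \emph{$\eps$-sharp} if every feasible input satisfies
\[
LB(H_\eps)\le LB(M)\le LB(H)\qquad\text{and}\qquad UB(H)\le UB(M)\le UB(H_\eps).
\]
It is \emph{$\eps$-faithful} if for every $\bw\in\bP$ there is an event system $\bx$ such that $u(\bx)=u(\bw)$ and $\bp(\bx)$ is $\eps$-close to $\bp(\bw)$.

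\medskip\noindent
A few comments on these definitions may be useful.
\begin{itemize}
\item The inequalities $LB(M)\le LB(H)$ and $UB(H)\le UB(M)$ hold for every linear model. Hence an $\eps$-faithful model is $\eps$-sharp.
\item All the aggregations in \cite{BL,Prekopa,PG,QAD,YAT} are linear models, with any valid inequalities added. So is any list of linear Bonferroni-type inequalities.
\item Several models can be joined by equating their values of $u$ and $\bp$, and then the sizes add up. So our lower bound also applies to taking the best bound from a list of models.
\end{itemize}

We use two standard inequalities. Pinsker's inequality states that $\|P-P'\|_1^2\le 2\,\mathrm{KL}(P\|P')$ for probability distributions $P$ and $P'$, where $\mathrm{KL}$ is the relative entropy with natural logarithms. Hoeffding's inequality states that a sum of $m$ independent variables, each confined to an interval of length $b$, exceeds its mean by $a$ with probability at most $\exp(-2a^2/(mb^2))$.

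\section{The Aggregation of Level $r$}\label{hierarchy}

Let us consider the aggregated variables
\begin{equation}\label{e-agg}
y^k_Q=\sum_{S\in\gO^k,\ S\supseteq Q}x_S\qquad\text{for } k\in[n],\ Q\subseteq V,\ |Q|\le r .
\end{equation}
If $\bx$ is an event system, then for all $k$ and all $|Q|<r$ they satisfy
\begin{equation}\label{e-AG}
\begin{gathered}
\sum_{j\notin Q}y^k_{Q\cup\{j\}}=(k-|Q|)\,y^k_Q,\qquad
0\le y^k_{Q\cup\{j\}}\le y^k_Q\quad(j\notin Q),\\
\sum_{k=1}^n y^k_\emptyset\le1 .
\end{gathered}
\end{equation}
For $r=0,1,2$ the variables are those of the three levels studied in \cite{BL}. For $r=1$ the first line of \eqref{e-AG} is the complete description of the Pr\'ekopa--Gao cone \cite{QAD,BL}. Level $r$ imposes this description again after conditioning on each $Q$. For a fixed $k$, these are some of the Sherali--Adams constraints \cite{SA} for the $k$-subsets of $V$.

For $r\ge2$ we denote by $AG_r$ the linear model \eqref{e-AG} with
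\[
u(\by)=\sum_k y^k_\emptyset,\qquad p_Q(\by)=\sum_k y^k_Q .
\]
Its size is $n^{r+O(1)}$. In the rest of this section $\by$ is a solution of \eqref{e-AG}. The constraints give $y^k_Q=0$ for $|Q|>k$, and by induction
\begin{equation}\label{e-iter}
\sum_{R\in\gO^l,\ R\supseteq Q}y^k_R=\binom{k-|Q|}{l-|Q|}\,y^k_Q\qquad\text{for } |Q|\le l,\ 1\le l\le\min\{k,r\}.
\end{equation}
In particular, if $k\le r$, then setting $x_S=y^k_S$ for $S\in\gO^k$ satisfies \eqref{e-agg} for this $k$. Thus only the cardinalities $k>r$ have to be rounded. We start with a known fact.

\begin{lemma}[see \cite{Srinivasan}]\label{l-pivot}
If $\mu\in[0,1]^V$ has the integer sum $k$, then there is a random $k$-set $S$ with $\P(i\in S)=\mu_i$ for all $i$, and $\P(R\subseteq S)\le\prod_{i\in R}\mu_i$ for all $R\subseteq V$.
\end{lemma}

\begin{proof}
While $\mu$ is not integral, it has two fractional components. Move them in opposite directions, by a random amount of mean zero, so that one of them becomes integral and both stay in $[0,1]$. Every product $\prod_{i\in R}\mu_i$ is concave along such a line, so its expectation does not increase.
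\end{proof}

Let us now fix $k>r$ with $y^k_\emptyset>0$, and put $\bar y_Q=y^k_Q/y^k_\emptyset$. We can write the equations in \eqref{e-AG} as
\begin{equation}\label{e-sum}
\sum_{j\in V}\bar y_{Q\cup\{j\}}=k\,\bar y_Q\qquad\text{for } |Q|<r .
\end{equation}
For a sequence $q\in V^t$ let $[q]$ be the set of its terms. By \eqref{e-sum} there is a random sequence $X_1,\dots,X_r$ which begins with $q\in V^t$ with probability
\[
P(q)=\bar y_{[q]}/k^t\qquad\text{for } 0\le t\le r .
\]
Given $2\le m\le r$, the \emph{rounding of order $m$} is the following procedure. Choose $t$ uniformly from $\{0,\dots,r-m\}$, let $q=(X_1,\dots,X_t)$, and put
\[
\mu_R=\bar y_{[q]\cup R}/\bar y_{[q]}\qquad\text{for } |R|\le m .
\]
The numbers $\mu_i$ lie in $[0,1]$ and sum to $k$. Draw $S$ by Lemma \ref{l-pivot}, and let $\pi_R$ be the conditional probability of $R\subseteq S$, given $q$. Applying \eqref{e-sum} $t$ times, we get
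\begin{equation}\label{e-mean}
\E\,\mu_R=\bar y_R\qquad\text{for } |R|\le m .
\end{equation}
In particular $\P(i\in S)=\bar y_i$ for all $i$.

\begin{lemma}\label{l-row}
For the rounding of order $2$ and every $i$ with $\bar y_i>0$ we have
\[
\sum_{j\ne i}\big|\P(i,j\in S)-\bar y_{ij}\big|\le k\,\bar y_i\sqrt{\frac{2\ln(1/\bar y_i)}{r-1}} .
\]
\end{lemma}

\begin{proof}
We have $\pi_{ij}\le\mu_i\mu_j$ and $\sum_{j\ne i}\pi_{ij}=(k-1)\mu_i$. Therefore
\[
\sum_{j\ne i}|\pi_{ij}-\mu_i\mu_j|=\mu_i(k-\mu_i)-(k-1)\mu_i=\mu_i-\mu_i^2 .
\]
Write $\mu_{ii}=\mu_i$. By \eqref{e-mean}, the sum in the statement is at most
\begin{equation}\label{e-cov}
\E\sum_{j\in V}|\mu_{ij}-\mu_i\mu_j| .
\end{equation}
By \eqref{e-sum}, the formula $P_i(q)=\bar y_{[q]\cup\{i\}}/(\bar y_ik^t)$ defines a second distribution on sequences of length $r-1$. Since $P_i\le P/\bar y_i$, we have $\mathrm{KL}(P_i\|P)\le\ln(1/\bar y_i)$. After a prefix $q$ of length at most $r-2$, the next term has the distributions
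\[
P(j\mid q)=\frac{\mu_j}{k}\qquad\text{and}\qquad P_i(j\mid q)=\frac{\mu_{ij}}{k\mu_i}.
\]
Prefixes with $\mu_i=0$ contribute nothing to \eqref{e-cov}, and $P(q)\mu_i=\bar y_iP_i(q)$. Hence \eqref{e-cov} equals
\[
\frac{k\,\bar y_i}{r-1}\sum_{t=0}^{r-2}\ \sum_{q\in V^t}P_i(q)\,\big\|P_i(\cdot\mid q)-P(\cdot\mid q)\big\|_1 .
\]
If the norm is replaced by the relative entropy, then by the chain rule the double sum becomes $\mathrm{KL}(P_i\|P)$. The inequalities of Pinsker and Cauchy--Schwarz finish the proof.
\end{proof}

We can now prove the first half of our main result.

\begin{theorem}\label{t-upper}
Let $r\ge2$, let $\by$ satisfy \eqref{e-AG}, and let $\bp=\bp(\by)$. Then there is an event system $\bx$ that satisfies \eqref{e-agg} for all $k$ and all $|Q|\le1$, and such that
\begin{equation}\label{e-row}
\sum_{j\ne i}|p_{ij}(\bx)-p_{ij}|\le 3\,d_i\sqrt{\frac{\ln(2B_2/d_i)}{r}}\qquad\text{whenever } d_i>0 .
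\end{equation}
Consequently $AG_r$ is $\eps$-faithful, and hence $\eps$-sharp, for $\eps=3\sqrt{(\ln n)/r}$.
\end{theorem}

\begin{proof}
For $k\le r$ and $S\in\gO^k$ put $x_S=y^k_S$. For $k>r$ let the part of $\bx$ on $\gO^k$ be $y^k_\emptyset$ times the distribution given by the rounding of order $2$ (and zero if $y^k_\emptyset=0$). Then \eqref{e-agg} holds for $|Q|\le1$. So $\bx$ and $\by$ have the same values of $u$, of $p_i$, and of $d_i=\sum_k(k-1)y^k_i$. In particular there is no error at an index with $d_i=0$.

For $k>r\ge2$ we have $k\sqrt{2/(r-1)}\le3(k-1)/\sqrt r$. By Lemma \ref{l-row}, the left hand side of \eqref{e-row} is at most
\[
\frac3{\sqrt r}\sum_k(k-1)\,y^k_i\sqrt{\ln(y^k_\emptyset/y^k_i)},
\]
where the sum is over those $k>r$ for which $y^k_i>0$. We may assume that there is such a $k$. Let $a\le d_i$ be the sum of the weights $(k-1)y^k_i$ over this range. The function $\sqrt{\ln(\cdot)}$ is concave on $[1,\infty)$, and $\sum_k(k-1)y^k_\emptyset\le\sum_kk(k-1)y^k_\emptyset=2B_2$. By Jensen's inequality, the displayed expression is at most $3a\sqrt{\ln(2B_2/a)/r}$. This increases with $a$ on $(0,B_2]$, and $d_i\le B_2$, so \eqref{e-row} follows.

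Finally, the numbers $\theta_i=d_i/(2B_2)$ form a probability distribution, and therefore $\sum_i\theta_i\sqrt{\ln(1/\theta_i)}\le\sqrt{\ln n}$. Summing \eqref{e-row} over $i$ counts each pair twice and gives $\sum_{ij}|p_{ij}(\bx)-p_{ij}|\le3B_2\sqrt{(\ln n)/r}$.
\end{proof}

When the data are known only up to a tolerance $\delta$, the quantities of interest are $LB(H_\delta)$ and $UB(H_\delta)$. For these we obtain a quasi-polynomial time approximation scheme.

\begin{corollary}\label{c-robust}
Let $\bp$ be feasible and $0<\delta\le1$. Minimize and maximize $u(\by)$ subject to \eqref{e-AG} and to the condition that $\bp(\by)$ is $\delta$-close to $\bp$. The resulting interval contains $[LB(H_\delta),UB(H_\delta)]$, and corresponding endpoints differ by at most $6\delta^{-1}\sqrt{(\ln n)/r}$.
\end{corollary}

\begin{proof}
The containment is clear. Given an optimal $\by$, take $\bx$ and $\eps$ from Theorem \ref{t-upper}. Then $\bp(\bx)$ is $(\delta+2\eps)$-close to $\bp$. Mix $\bx$ with a realization of $\bp$, giving the latter the weight $2\eps/(\delta+2\eps)$. The data of the mixture are $\delta$-close to $\bp$, and $u$ has changed by at most $2\eps/\delta$.
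\end{proof}

The same aggregation handles Boole's problem with intersections of up to $m$ events.

\begin{theorem}\label{t-higher}
Let $m\ge2$, $r\ge m^2$, and let $\by$ satisfy \eqref{e-AG}. Then there is an event system $\bx$ that satisfies \eqref{e-agg} for all $k$ and all $|Q|\le1$, and such that
\[
\sum_{R\in\gO^l}|p_R(\bx)-p_R(\by)|\le3m\sqrt{\frac{\ln n}{r}}\ \sum_{R\in\gO^l}p_R(\by)\qquad\text{for } l=2,\dots,m .
\]
\end{theorem}

\begin{proof}
Define $\bx$ as before, using the rounding of order $m$, and fix $k>r$. Let $h_t\in[0,\ln n]$ be the conditional entropy of $X_{t+1}$ given $X_1,\dots,X_t$. Given the prefix $q$ of length $t$, each of the next $l$ terms has the distribution $(\mu_j/k)_{j\in V}$. The expected relative entropy of their joint distribution with respect to the product distribution is $\sum_{s<l}(h_t-h_{t+s})$. The sum of this over $t=0,\dots,r-m$ telescopes to at most $\binom l2\ln n$. We apply Pinsker's inequality and keep only the $l$-tuples with distinct terms. This gives
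\[
\E\sum_{R\in\gO^l}\Big|\mu_R-\prod_{i\in R}\mu_i\Big|\le\frac{k^l}{l!}\sqrt{\frac{l(l-1)\ln n}{r-m+1}}\le\frac{k^l}{l!}\,m\sqrt{\frac{\ln n}{r}} .
\]
By Lemma \ref{l-pivot} we also have
\[
\sum_{R\in\gO^l}\Big|\pi_R-\prod_{i\in R}\mu_i\Big|\le\frac{k^l}{l!}-\binom kl\le\frac{k^l}{l!}\cdot\frac{m^2}{2r}.
\]
In particular $k^l/l!\le2\binom kl=2\sum_R\bar y_R$. Since $n\ge k>r\ge m^2$, we have $m^2/r\le m\sqrt{(\ln n)/r}$. Now add the two estimates, use \eqref{e-mean}, multiply by $y^k_\emptyset$, and sum over $k$.
\end{proof}

For some inputs no change in the data is needed, and a level that does not depend on $n$ suffices.

\begin{theorem}\label{t-exact}
Let $\alpha>0$, and suppose that $\bp$ has a realization $\bx^0$ with $x^0_{\{i\}}\ge\alpha d_i$ for all $i$. Then for $r\ge2$ both $LB(H)-LB(AG_r)$ and $UB(AG_r)-UB(H)$ are at most $UB(H)/(\alpha(r-1))$.
\end{theorem}

\begin{proof}
Let $\by$ satisfy \eqref{e-AG} and $\bp(\by)=\bp$. Put $a_i=\sum_{k>r}\frac{k-r}{r-1}y^k_i\le\frac{d_i}{r-1}$ and
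\[
\bz=\sum_{k\le r}\sum_{S\in\gO^k}y^k_S\,\be_S+\sum_{k>r}\binom{k-2}{r-2}^{-1}\sum_{S\in\gO^r}y^k_S\,\be_S-\sum_ia_i\be_{\{i\}} .
\]
By \eqref{e-iter} we have $\bp(\bz)=\bp$ and
\[
u(\by)-u(\bz)=\sum_{k>r}\frac{(k-1)(k-r)}{r}\,y^k_\emptyset\ \in\ [0,\,2B_2/r].
\]
Let $\theta=1/(\alpha(r-1))$. Then $(\bz+\theta\bx^0)/(1+\theta)$ is nonnegative, and it is a realization of $\bp$. Thus
\[
(1+\theta)LB(H)\le u(\bz)+\theta u(\bx^0)\le(1+\theta)UB(H).
\]
The first inequality gives $LB(H)\le u(\by)+\theta\,UB(H)$. Since $u(\bx^0)\ge2\alpha B_2$, the second gives $u(\by)\le(1+\theta)UB(H)$.
\end{proof}

For example, every feasible input with $(1+\alpha)d_i\le p_i$ for all $i$ has such a realization, supported on singletons and pairs.

\section{Signed Solutions of Small Models}\label{signed}

We turn to the lower bound. The idea is to bias the pairwise probabilities slightly, according to random signs. Such data can be produced by atoms of a certain size $k$, but not by much larger atoms. We shall see that a small model nevertheless accepts a combination of much larger atoms, some of them with negative weights.

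Let $M$ be a linear model of size $N$. For each $S\subseteq V$ choose a point $\bw^S\in\bP$ that represents the event system $\be_S$ (the zero vector if $S=\emptyset$). Let $s_j(S)\ge0$ be the slack of the $j$th inequality at $\bw^S$. We call $\bz\in\RR^\gO$ \emph{admissible} if
\[
\sum_{S\in\gO}z_S\,s_j(S)\ge0\qquad\text{for } j=1,\dots,N .
\]
The admissible vectors form a convex cone that contains $\RR^\gO_+$.

\begin{lemma}\label{l-adm}
If $\bz$ is admissible and $u(\bz)\le1$, then $LB(M)\le u(\bz)\le UB(M)$ for the input $\bp(\bz)$.
\end{lemma}

\begin{proof}
The affine combination $\sum_Sz_S\bw^S+(1-u(\bz))\bw^\emptyset$ satisfies the equations of $\bP$, has nonnegative slacks, and is mapped to $(u(\bz),\bp(\bz))$.
\end{proof}

Next we need a distribution of signs on the pairs of an $r$-set in which each sign has mean $\gb$. If the signs are independent, then changing those at one vertex can multiply the density by $e^{\Theta(\gb r)}$. The following lemma reduces this factor to $e^{O(\gb^2r)}$. Densities are taken with respect to the uniform distribution, and $C_0=4\cdot10^5$.

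\begin{lemma}\label{l-smooth}
Let $0<\gb\le1/16$ and $\gb^2r\ge1$. There is a positive probability density $D$ on $\{\pm1\}^{\binom{[r]}2}$, invariant under the permutations of $[r]$, under which each sign has mean $\gb$, and such that $D(\tau)\le e^{C_0\gb^2r}D(\tau')$ whenever $\tau$ and $\tau'$ differ only on pairs containing one fixed vertex.
\end{lemma}

\begin{proof}
Put $b=16\gb$, $m=\binom r2$ and $a=b^2m$. Then $r\ge256$ and $a\ge64r$. Let $\cG$ be the set of those $\tau$ whose sum over the pairs inside $J$ is at least $bm/4$ for every $J\subseteq[r]$ with $|J|\ge3r/4$. Such a $J$ contains at least $m/2$ pairs. By Hoeffding's inequality, independent signs of mean $b$ belong to $\cG$ with probability at least $1-2^re^{-a/32}\ge1/2$. Their density has second moment $(1+b^2)^m\le e^a$. By Cauchy--Schwarz, the uniform probability of $\cG$ is at least $e^{-a}/4\ge e^{-2a}$.

Let $\dist(\tau)$ be the least size of a set $U$ such that $\tau$ agrees with some member of $\cG$ on all pairs inside $[r]\setminus U$. Changing the signs at one vertex changes $\dist$ by at most $1$. Put $\lambda=3072a/r\le C_0\gb^2r$, and let $D'$ be the density proportional to $e^{-\lambda\dist(\tau)}$. It is invariant, it satisfies the required ratio bound, and
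\[
D'(\tau)\le e^{2a-\lambda\dist(\tau)} .
\]

Consider two events under $D'$. The first is $\dist(\tau)>r/1024$; it has probability at most $e^{-a}$. The second is that for some $U$ with $|U|\le r/1024$ the sum of the signs on the pairs meeting $U$ is below $-bm/8$. There are at most $m/512$ such pairs. So the second event has uniform probability at most $2^re^{-4a}$, and probability at most $2^re^{-2a}\le e^{-a}$ under $D'$.

If neither event occurs, then the sum of all signs is at least $bm/8=2\gb m$. By symmetry each sign has the same mean $\gb'\ge2\gb-4e^{-a}$, and $\gb'\ge\gb$ because $\gb\ge r^{-1/2}$. The mixture $D=(\gb/\gb')D'+1-\gb/\gb'$ has all the required properties.
\end{proof}

Let us fix the parameters for the rest of the proof. Let $0<\eta\le1/100$ be a constant, let $\nu$ be a large integer, and let $\nu^{-\eta/1000}\le\gb\le\eta$. Put
\begin{equation}\label{e-par}
K=\lfloor\nu^{\eta/100}\rfloor,\qquad
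k=\Big\lfloor\frac{4(1-\eta)\ln\nu}{\gb^2}\Big\rfloor,\qquad
r=2\Big\lfloor\frac{\ln\nu}{400C_0\gb^2}\Big\rfloor,
\end{equation}
and $L=e^{C_0\gb^2r}$. Asymptotic notation refers to $\nu\to\infty$ and is uniform in $\gb$. We have
\[
\gb^2r\to\infty,\qquad r\le k,\qquad k^3=o(K),\qquad \max\{K+1,2L\}\le\nu^{1/100}.
\]

Let $W$ be the union of $K$ disjoint \emph{blocks} of size $\nu$. A \emph{partial transversal} is a set with at most one element in each block, and $\cT$ is the family of the $\nu^K$ full transversals. For $T\in\cT$ and a set $J$ of blocks, $T_J$ is the part of $T$ in these blocks. Choose independent uniform signs $\sigma_{ij}$ for the pairs that join different blocks. From now on $\E$ refers to these signs. Our target data are
\[
p^*_{ij}=\frac{\kappa}{\nu^2}(1+\gb\sigma_{ij}),\qquad\text{where }\ \kappa=\binom k2\Big/\binom K2 .
\]
For pairs inside a block we put $\sigma_{ij}=p^*_{ij}=0$.

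For a partial transversal $S$ with $|S|\le r$, take the marginal of the density of Lemma \ref{l-smooth} on $|S|$ vertices, and let $D(S)$ be its value at the signs $\sigma$ inside $S$. This is well defined by invariance. We have $D(\emptyset)=1$ and $D(\{i,j\})=1+\gb\sigma_{ij}$. For $i\in S$, averaging $D(S)$ over the signs at $i$ gives $D(S\setminus\{i\})$. The ratio bound passes to marginals, so
\begin{equation}\label{e-ratio}
L^{-1}D(S\setminus\{i\})\le D(S)\le L\,D(S\setminus\{i\}).
\end{equation}
Let us define
\[
\Delta(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}D(S'),\qquad
\Phi(T)=\sum_{S\subseteq T,\ |S|\le r}\Delta(S)\quad\text{for } T\in\cT .
\]
The average of $\Delta(S)$ over the signs at any $i\in S$ is zero. By \eqref{e-ratio},
\begin{equation}\label{e-sup}
|\Delta(S)|\le(2L)^{|S|}\qquad\text{and}\qquad|\Phi(T)|\le(K+1)^r(2L)^r\le\nu^{r/50}.
\end{equation}

We call a nonempty family $\cY\subseteq\cT$ \emph{spread with core} $C$ if all its members contain $C$, and every partial transversal $S$ that avoids the blocks of $C$ is contained in at most $\nu^{-|S|/2}|\cY|$ members. Although $\Phi$ may take negative values, its average over such a family is very unlikely to be negative.

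\begin{lemma}\label{l-spread}
Let $\cY$ be a fixed spread family with core $C$, where $|C|\le r/2$. Then
\[
\frac1{|\cY|}\sum_{T\in\cY}\Phi(T)=D(C)(1+\xi),\qquad\text{where }\ \E\,\xi^r\le\nu^{-r/8}.
\]
\end{lemma}

\begin{proof}
For a partial transversal $S$ that avoids the blocks of $C$, put
\[
G(S)=\frac1{D(C)}\sum_{C'\subseteq C,\ |C'|+|S|\le r}\Delta(C'\cup S).
\]
If $|S|\le r/2$, then all $C'\subseteq C$ occur, and the sum equals $\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}D(C\cup S')$. Hence $G(\emptyset)=1$, and $|G(S)|\le(2L)^{|S|}$ by \eqref{e-ratio}. If $|S|>r/2$, then $|G(S)|\le L^{r/2}2^{r/2}(2L)^r$. In both cases
\begin{equation}\label{e-G}
|G(S)|\le(2L)^{3|S|}.
\end{equation}
We have $\xi=\sum_J\xi_J$, where $J$ runs over the nonempty sets of blocks that do not meet $C$, and $\xi_J$ is the average of $G(T_J)$ over $T\in\cY$.

Fix $J$, and draw $T^1,\dots,T^r$ independently and uniformly from $\cY$. Then $\E\,\xi_J^r$ is the mean, over these draws, of $\E\prod_hG(T^h_J)$. Suppose that some element $i$ belongs to exactly one of the sets $T^h_J$. Then only one factor depends on the signs at $i$, and its average over these signs is zero. So such a draw contributes nothing.

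It remains to estimate the probability that there is no such element. For each $h$ and each block in $J$, record the first $h'\le h$ for which $T^{h'}$ agrees with $T^h$ in that block. There are at most $r^{r|J|}$ possible records. If no element occurs exactly once, then $h'<h$ for at least $r|J|/2$ entries of the record. Exposing $T^1,\dots,T^r$ in turn and using that $\cY$ is spread, we see that any one such record has probability at most $\nu^{-r|J|/4}$. Since $r$ is even, \eqref{e-G} yields
\[
(\E|\xi_J|^r)^{1/r}\le\big((2L)^3\,r\,\nu^{-1/4}\big)^{|J|}\le\nu^{-|J|/5}.
\]
By Minkowski's inequality, $(\E\,\xi^r)^{1/r}\le(1+\nu^{-1/5})^K-1\le\nu^{-1/8}$.
\end{proof}

\begin{lemma}\label{l-pseudo}
Given at most $\nu^{r/20}$ nonnegative functions $s$ on $\cT$, there is a vector $\bz\in\RR^\cT$, depending on $\sigma$, such that $\sum_Tz_Ts(T)\ge0$ for each of these functions, and
\[
\E\sum_{ij}|p_{ij}(\bz)-p^*_{ij}|=o(1).
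\]
\end{lemma}

\begin{proof}
We first decompose an arbitrary family $\cY\subseteq\cT$, as in \cite{GLMWZ,KMR}. If $|\cY|\ge\nu^{K-r/4}$, choose a maximal partial transversal $C$ that is contained in at least $\nu^{-|C|/2}|\cY|$ members. By maximality, these members form a spread family with core $C$. Their number is at most $\nu^{K-|C|}$, which forces $|C|\le r/2$. Remove them and repeat. This partitions $\cY$ into families to which Lemma \ref{l-spread} applies, and a remainder with fewer than $\nu^{K-r/4}$ members.

By Markov's inequality, the sum of $\Phi$ over any one spread part is negative with probability at most $\nu^{-r/8}$. Writing $a_-=\max\{0,-a\}$ and using \eqref{e-sup}, we get
\[
\E\Big(\nu^{-K}\sum_{T\in\cY}\Phi(T)\Big)_-\le\nu^{r/50}\big(\nu^{-r/8}+\nu^{-r/4}\big)\le\nu^{-r/10}.
\]

Discard the given functions that are identically zero. Scale each remaining $s$ so that its maximum is $1$, attained at $T(s)$, say. Then $s$ is a convex combination of indicator functions of subfamilies of $\cT$. Therefore
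\[
\delta_s=\Big(\nu^{-K}\sum_T\Phi(T)s(T)\Big)_-\qquad\text{satisfies}\qquad\E\,\delta_s\le\nu^{-r/10}.
\]
The vector
\[
\bz=\kappa\Big(\nu^{-K}\sum_T\Phi(T)\,\be_T+\sum_s\delta_s\,\be_{T(s)}\Big)
\]
satisfies all the required inequalities.

If $i$ and $j$ are in different blocks, then the $\nu^{K-2}$ transversals containing them form a spread family with core $\{i,j\}$. So the first sum contributes $p^*_{ij}(1+\xi)$ to $p_{ij}(\bz)$, where $\E|\xi|\le\nu^{-1/8}$. The expected total error is thus at most $\binom k2(2\nu^{-1/8}+\nu^{-r/20})=o(1)$.
\end{proof}

\section{The Size of Nearly Sharp Models}\label{size}

To obtain feasible inputs, we have to produce almost the same data with nonnegative weights. This can be done with atoms of size $k$. The proof is a truncated second moment computation, of the kind used for planted dense subgraphs in \cite{AV}.

\begin{lemma}\label{l-true}
There is a nonnegative vector $\bx$, depending on $\sigma$ and supported on the partial transversals of size $k$, such that $\E\sum_{ij}|p_{ij}(\bx)-p^*_{ij}|=o(1)$.
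\end{lemma}

\begin{proof}
Let $\Lambda(S)$ be the product of $1+\gb\sigma_{ij}$ over the pairs inside $S$. Call a partial transversal $S$ of size $k$ \emph{good} if
\[
\Lambda(S')\le\nu^{(1-\eta/2)(|S'|-2)}\qquad\text{for all } S'\subseteq S \text{ with } |S'|\ge k/4 .
\]
Put $\Lambda^*(S)=\Lambda(S)$ if $S$ is good, and $\Lambda^*(S)=0$ otherwise. We take
\[
x_S=\Lambda^*(S)\Big/\Big(\binom Kk\nu^k\Big).
\]

Under the density $\Lambda(S)$, the signs inside $S$ are independent with mean $\gb$. Each $\ln(1+\gb\sigma_{ij})$ then has mean at most $\gb^2(1+\gb^2)/2$, and lies in an interval of length $3\gb$. Let $|S'|=m\ge k/4$. By \eqref{e-par}, the mean of $\ln\Lambda(S')$ is at most $(1-0.9\eta)m\ln\nu$, while the logarithm of the threshold is at least $(1-0.6\eta)m\ln\nu$. By Hoeffding's inequality, the threshold is exceeded with probability at most $\exp(-0.04\eta^2\gb^{-2}\ln^2\nu)\le\nu^{-\eta^2k/100}$. Hence
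\begin{equation}\label{e-trunc}
\E\big(\Lambda(S)-\Lambda^*(S)\big)\le2^k\nu^{-\eta^2k/100}\le1/\nu .
\end{equation}

We claim that if $|S_1\cap S_2|=m\ge3$, then
\begin{equation}\label{e-second}
\E\,\Lambda^*(S_1)\Lambda^*(S_2)\le\nu^{(1-\eta/2)(m-2)} .
\end{equation}
For $m<k/4$ this follows from
\[
\E\,\Lambda(S_1)\Lambda(S_2)=(1+\gb^2)^{\binom m2}\le e^{\gb^2m(m-2)}\le\nu^{(1-\eta)(m-2)} .
\]
For $m\ge k/4$ we bound the factor $\Lambda(S_1\cap S_2)$ of $\Lambda(S_1)$ by the threshold. The remaining factors belong to distinct pairs, so their product has mean $1$. This proves the claim. For $m=2$ the left hand side of \eqref{e-second} is at most $1+\gb^2$.

Now fix $i$ and $j$ in different blocks, and a set of $k$ blocks that includes these two. Let $Z$ be the average of $\Lambda^*(S)$ over the transversals $S$ of these $k$ blocks that contain $i$ and $j$. Two independent such sets share $m$ elements with probability at most $(k/\nu)^{m-2}$. By \eqref{e-second} and \eqref{e-trunc},
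\[
\E Z^2\le1+\gb^2+\sum_{m\ge3}(k\nu^{-\eta/2})^{m-2},\qquad
\E\,Z(1+\gb\sigma_{ij})\ge1+\gb^2-2/\nu .
\]
It follows that $\E(Z-1-\gb\sigma_{ij})^2=O(k\nu^{-\eta/2})$. Finally, $p_{ij}(\bx)$ is $\kappa/\nu^2$ times the average of $Z$ over the choices of the $k$ blocks. So the expected total error is $O(k^{5/2}\nu^{-\eta/4})=o(1)$.
\end{proof}

The next lemma explains why much larger atoms cannot produce these data. Put $\ell=(1+\eta)\ln\nu$, and let $\sigma(S)$ be the sum of $\sigma_{ij}$ over the pairs inside $S$. By \eqref{e-par},
\begin{equation}\label{e-kl}
1-2\eta\le\frac{\gb^2k}{4\ell}\le1\qquad\text{for large }\nu .
\end{equation}

\begin{lemma}\label{l-sound}
With probability $1-o(1)$, every nonempty $S\subseteq W$ satisfies
\begin{equation}\label{e-sound}
\sigma(S)^2\le2\ell\,(|S|-1)\binom{|S|}2 .
\end{equation}
\end{lemma}

\begin{proof}
For $|S|\le4\ell$ this follows from $|\sigma(S)|\le\binom{|S|}2$. A set of size $m>4\ell$ violates \eqref{e-sound} with probability at most $2e^{-\ell(m-1)}$, by Hoeffding's inequality. Since $|W|\le\nu^{1+\eta/2}$, the total probability of a violation is at most $2e^\ell\sum_{m>4\ell}\nu^{-\eta m/2}=o(1)$.
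\end{proof}

Small differences between two sets of data can be removed at a small cost.

\begin{lemma}\label{l-repair}
Let $\bx',\bz'\in\RR^\gO$ and $\|\bp(\bx')-\bp(\bz')\|_1=\delta$. By adding nonnegative weights of total at most $3\delta$ to singletons and pairs, we can obtain vectors $\bx''$ and $\bz''$ with $\bp(\bx'')=\bp(\bz'')$.
\end{lemma}

\begin{proof}
For each pair, add the difference to the vector in which $p_{ij}$ is smaller. This costs at most $\delta$. The values $p_i$ now differ by at most $2\delta$ in total, and we equalize them by adding singletons.
\end{proof}

We are ready to prove the second half of our main result.

\begin{theorem}\label{t-lower}
For every $0<\gamma<1/2$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $n^{-c}\le\eps\le c$, and let $M$ be a linear model for $n$ events, of size at most $n^{c\,\eps^{-2}\ln n}$. Then
\begin{itemize}
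\item[(i)] some feasible input has $UB(M)\ge1$ and $UB(H_\eps)\le\gamma$;
\item[(ii)] some feasible input has $LB(M)\le\gamma$ and $LB(H_\eps)\ge1-\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\eta=\gamma/50$, $c=10^{-11}\eta^4$, $\nu=\lfloor\sqrt n\rfloor$ and $\gb=\eps/\eta^2$. Then $\gb$ is in the range required for \eqref{e-par}. Since $\nu\ge n^{1/3}$ and $r\ge\ln\nu/(400C_0\gb^2)$, the size $N$ of $M$ is at most $\nu^{r/40}$. Hence $KN\le\nu^{r/20}$.

We identify $W\times[K]$ with a subset of $V$. The sets $W\times\{\rho\}$ are called \emph{rows}, and the sets $\{i\}\times[K]$ \emph{columns}. Apply Lemma \ref{l-pseudo} to the $KN$ functions $T\mapsto s_j(T\times\{\rho\})$ to get $\bz$, and take $\bx$ from Lemma \ref{l-true}. Let $\bx^\rho$ and $\bz^\rho$ be the copies of these vectors in row $\rho$. Each $\bz^\rho$ is admissible.

We claim that $\sigma$ can be fixed so that \eqref{e-sound} holds, together with
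\begin{gather}
\sum_{ij}|p_{ij}(\bx)-p_{ij}(\bz)|=o(1),\qquad |u(\bz)|+\sum_i|p_i(\bz)|=o(1),\label{e-f1}\\
u(\bx)=1+o(1),\qquad\sum_{i\in W}\Big|p_i(\bx)-\frac k{|W|}\Big|=o(1),\label{e-f2}\\
\sum_{ij}p_{ij}(\bx)=\binom k2+o(1),\qquad\sum_{ij}\sigma_{ij}p_{ij}(\bx)=\gb\binom k2+o(1).\label{e-f3}
\end{gather}
To see this, let $\bar\sigma$ be the mean of all the random signs, and $\bar\sigma_i$ the mean of those at $i$. Each of these means has expected absolute value at most $\nu^{-1/2}$, and
\begin{gather*}
\sum_{ij}p^*_{ij}=\binom k2(1+\gb\bar\sigma),\qquad
\sum_{ij}\sigma_{ij}p^*_{ij}=\binom k2(\gb+\bar\sigma),\\
\sum_{j\ne i}p^*_{ij}=\frac{k(k-1)}{|W|}(1+\gb\bar\sigma_i).
\end{gather*}
A vector supported on $m$-sets satisfies $\sum_{j\ne i}p_{ij}=(m-1)p_i$ and $\sum_{ij}p_{ij}=\binom m2u$. We use this with $m=k$ for $\bx$ and with $m=K$ for $\bz$, recalling that $k^2=o(K)$. By Lemmas \ref{l-pseudo} and \ref{l-true}, all the errors in \eqref{e-f1}--\eqref{e-f3} then have expected absolute value $o(1)$. Markov's inequality and Lemma \ref{l-sound} prove the claim.

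\medskip\noindent
\emph{Proof of (i).} We use one row only, and identify it with $W$. Extend $\sigma$ by zero to all pairs of $V$; then \eqref{e-sound} holds for all $S\in\gO$. Put
\[
\bx'=\bx,\qquad\bz'=\bz+\sum_ip_i(\bx)\,\be_{\{i\}} .
\]
By \eqref{e-f1} and \eqref{e-f2} we have $\|\bp(\bx')-\bp(\bz')\|_1=o(1)$, $u(\bx')=1+o(1)$ and $u(\bz')=k+o(1)$. Apply Lemma \ref{l-repair}, divide both vectors by $u(\bz'')$, and let $\bp$ be their common data. The first vector is an event system, so $\bp$ is feasible. The second is admissible and has $u=1$, so $UB(M)\ge1$ by Lemma \ref{l-adm}. By \eqref{e-f2} and \eqref{e-f3},
\[
B_1=1+o(1),\qquad B_2=(1+o(1))\frac k2,\qquad\sum_{ij}\sigma_{ij}p_{ij}=(1+o(1))\frac{\gb k}2 .
\]

Let $\tilde\bx$ be an event system whose data $\tilde\bp$ are $\eps$-close to $\bp$, and let $\tilde B_1$, $\tilde B_2$ be the corresponding sums. By \eqref{e-sound} and Cauchy--Schwarz,
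\[
\Big(\sum_{ij}\sigma_{ij}\tilde p_{ij}\Big)^2=\Big(\sum_S\tilde x_S\,\sigma(S)\Big)^2\le2\ell\,\big(\tilde B_1-u(\tilde\bx)\big)\tilde B_2 .
\]
Using \eqref{e-close}, \eqref{e-kl} and $\eps=\eta^2\gb$, we obtain
\[
u(\tilde\bx)\le1+\eps-\frac{(1-\eta^2)^2}{1+\eps}\cdot\frac{\gb^2k}{4\ell}+o(1)\le3\eta\le\gamma .
\]

\medskip\noindent
\emph{Proof of (ii).} This time we supply the missing individual probabilities by large subsets of the columns. Let $g=\lceil k/\eta\rceil$, and let $\bv$ spread the total weight $k/g$ evenly over all $g$-subsets of all columns. Then $p_i(\bv)=k/(K|W|)$ for all $i\in W\times[K]$, and every pair inside a column has
\[
p_{ij}(\bv)=\omega:=\frac{k(g-1)}{K(K-1)|W|}.
\]
Put
\[
\bx'=\frac1K\sum_\rho\bx^\rho+\omega\sum_{i\in W}\be_{\{i\}\times[K]},\qquad
\bz'=\frac1K\sum_\rho\bz^\rho+\bv .
\]
These vectors have the same $p_{ij}$ inside the columns. The full columns in $\bx'$ contribute at most $k(g-1)/(K-1)=o(1)$ to $\sum_ip_i(\bx')$ and to $u(\bx')$. By \eqref{e-f1} and \eqref{e-f2} we have
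\[
\|\bp(\bx')-\bp(\bz')\|_1=o(1),\qquad u(\bx')=1+o(1),\qquad u(\bz')\le\eta+o(1).
\]
Apply Lemma \ref{l-repair} and divide both vectors by $u(\bx'')$. Their common data $\bp$ are feasible, and $LB(M)\le\eta+o(1)\le\gamma$ by Lemma \ref{l-adm}. We also have
\[
B_2=(1+o(1))\,\frac{k(k-1)+k(g-1)}2\le\frac{k^2}\eta .
\]

To bound $LB(H_\eps)$, we use a quadratic pseudo-Boolean function. Copy $\sigma$ into every row, and define
\[
\alpha_{ij}=\begin{cases}
\sigma_{ij}-3\gb/4&\text{if $i$ and $j$ are in the same row,}\\
-1&\text{if $i,j\in W\times[K]$ share neither a row nor a column,}\\
0&\text{otherwise.}
\end{cases}
\]
Let $F(S)$ be the sum of $\alpha_{ij}$ over the pairs inside $S$. We claim that
\begin{equation}\label{e-F}
F(S)\le2\ell^2/\gb^3\qquad\text{for all } S\subseteq V .
\end{equation}
Let $S_\rho$ be the part of $S$ in row $\rho$, and suppose that $S_1$ is the largest part. For $\rho\ne1$, at least $|S_\rho|(|S_1|-1)\ge\binom{|S_\rho|}2$ pairs between $S_\rho$ and $S_1$ have coefficient $-1$. They cancel any positive contribution of the pairs inside $S_\rho$. Hence $F(S)\le\sigma(S_1)-3\gb m/4$, where $m=\binom{|S_1|}2$. Since $|S_1|-1\le\sqrt{2m}$, inequality \eqref{e-sound} and the inequality of arithmetic and geometric means give
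\[
\sigma(S_1)\le\gb\Big(\frac{8\ell^2}{\gb^4}\Big)^{1/4}m^{3/4}\le\frac{2\ell^2}{\gb^3}+\frac{3\gb m}4 .
\]
This proves \eqref{e-F}.

By \eqref{e-f3} we have $\sum_{ij}\alpha_{ij}p_{ij}=(1+o(1))\gb k^2/8$. Passing to $\eps$-close data changes this sum by at most $2\eps B_2\le2\eta\gb k^2$. So every event system $\tilde\bx$ with $\eps$-close data satisfies
\[
\frac{2\ell^2}{\gb^3}\,u(\tilde\bx)\ge\sum_S\tilde x_SF(S)\ge(1-16\eta-o(1))\frac{\gb k^2}8 .
\]
By \eqref{e-kl} we conclude that $u(\tilde\bx)\ge(1-2\eta)^2(1-16\eta-o(1))\ge1-\gamma$.
\end{proof}

Theorem \ref{t-upper}, together with Theorem \ref{t-lower} for $\gamma=1/4$, gives the result announced in the introduction.

\begin{corollary}\label{c-main}
There is a constant $c>0$ such that, for all large $n$ and all $n^{-c}\le\eps\le c$, the least size of an $\eps$-sharp linear model is $n^{\Theta(\eps^{-2}\log n)}$. The same is true for $\eps$-faithful models. In both cases $AG_r$ with $r=\lceil9\eps^{-2}\ln n\rceil$ is optimal, up to the constant in the exponent.\qed
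\end{corollary}

Taking $\eps=n^{-c}$ in Theorem \ref{t-lower}, we get a statement about Hailperin's original problem.

\begin{corollary}\label{c-exact}
For every $0<\gamma<1/2$ there is a $c>0$ such that, for large $n$, every linear model of size at most $\exp(n^c)$ has a feasible input with $UB(M)\ge1$ and $UB(H)\le\gamma$, and a feasible input with $LB(M)\le\gamma$ and $LB(H)\ge1-\gamma$.\qed
\end{corollary}

\section{Conclusions}

We have determined how the accuracy of linear programming bounds for Boole's problem depends on their size. Level $r$ of the aggregation by cardinality gives valid bounds that are attained after a relative change of $O(\sqrt{(\log n)/r})$ in the pairwise data. In the range of Corollary \ref{c-main}, no linear model of the same size improves on this by more than a constant factor. Boros and Lee \cite{BL} suggested that this aggregation scheme has a basic role in the union bounding problem, and its optimality among all linear models is one precise sense in which it does.

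We end with three remarks.

\begin{remark}
The rounding in Theorems \ref{t-upper} and \ref{t-higher} keeps every $y^k_\emptyset$, that is, the whole distribution of the number of events that occur. So these theorems apply equally to the probability that at least $t$, or exactly $t$, of the events occur.
\end{remark}

\begin{remark}
Theorem \ref{t-upper} cannot be strengthened to an error of at most $\eps$ in every single $p_{ij}$. Maximizing $\sum_{ij\in E}(p_i+p_j-2p_{ij})$ over such a model would approximate the maximum cut of every graph $(V,E)$ within $2\eps|E|$. For a small constant $\eps$ this requires size $\exp(n^{\Omega(1)})$ by \cite{KMR}.
\end{remark}

\begin{remark}
Our constants are far from optimal, and Theorem \ref{t-lower} says nothing about the small instances tested in \cite{BL}. It also does not cover semidefinite models or general algorithms. In view of the recent lower bounds of Kothari and Lin \cite{KL} for constraint satisfaction problems, it is natural to ask whether $\eps$-sharp semidefinite models also need size $n^{\Omega(\eps^{-2}\log n)}$.
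\end{remark}

\end{document}
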